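# The Exact Range of Power Mean Metrics and Positive Definite Kernels on Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-parameter family $d_{\alpha|\beta}$ of Topsøe, whose square is a normalized difference of two power means. Fuglede, and later Hein and Bousquet, found parameter ranges in which it is a Hilbertian metric. In this paper we determine all such parameters. The answer contains a new region in which both parameters are smaller than one, bounded in part by an equation between quotients of Gamma functions. Second, we determine all parameters for which $d_{\alpha|\beta}$ is a metric. This set is strictly larger, and its curved boundary lies on an ellipse. Finally we transfer both classifications to probability measures. On an infinite space and outside the Hilbertian range, no continuous function of the distance gives a non-constant positive definite kernel.

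## 1 Introduction

Many distances between probability measures are obtained by comparing two densities point by point and integrating. What can be done with such a distance depends on its geometry. Nearest neighbor search can exploit the triangle inequality, whereas a support vector machine needs an isometric embedding into a Hilbert space. If the distance is chosen from a parametric family, one would therefore like to know exactly which members have which property.

The family of Topsøe [12] compares the power means of orders $\alpha\ge\beta$. Fuglede [6] proved that it gives Hilbertian metrics for $\alpha\ge1$, $\beta\ge\frac12$. Hein and Bousquet [8] added the range $\alpha\ge1$, $\beta\le-1$, so that the family covers the symmetric $\chi^2$-measure as well as the Hellinger distance, the Jensen-Shannon divergence and the total variation. Their theorem gives only a sufficient condition. It leaves three questions:

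- For which parameters is the distance Hilbertian?
- For which parameters is it a metric?
- If it is not Hilbertian, can a transform such as the Gaussian still produce a positive definite kernel?

After recalling the tools in Section 2, we answer the first question on $\mathbb R_+=[0,\infty)$ in Section 3 and the second in Section 4. In Section 5 we pass to probability measures and answer the third question for infinite spaces.

## 2 Hilbertian Metrics and Positive Definite Functions

A real symmetric kernel $k$ is *positive definite* (pd) if $\sum_{i,j}c_ic_jk(x_i,x_j)\ge0$ for all finite families of points $x_i$ and real numbers $c_i$. It is *conditionally positive definite* (cpd) if this holds whenever $\sum_ic_i=0$. A (semi-)metric is *Hilbertian* if it has the form $\|\phi_x-\phi_y\|$ for a map $\phi$ into a Hilbert space. These notions are linked by Schoenberg's theorem.

**Lemma 2.1** [1, Ch. 3] *Let $\Delta$ be a real symmetric kernel vanishing on the diagonal, and fix a point $x_0$. The following are equivalent: $\Delta$ is the square of a Hilbertian semi-metric; $-\Delta$ is cpd; $\Delta(x,x_0)+\Delta(y,x_0)-\Delta(x,y)$ is pd.*

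An even continuous function $\varphi:\mathbb R\to\mathbb R$ is called pd if $\varphi(s-t)$ is a pd kernel. We use Bochner's theorem in the following form.

**Lemma 2.2** *If $\varphi(t)=\int e^{i\lambda t}d\nu(\lambda)$ with a finite symmetric signed measure $\nu$, then $\varphi$ is pd if and only if $\nu\ge0$. If $\varphi$ is even, continuous and integrable, then it is pd if and only if $\hat\varphi(\lambda)=\int\varphi(t)e^{-i\lambda t}dt\ge0$ for all $\lambda$.*

We call $\nu$ the spectral measure of $\varphi$.

## 3 Power Mean Hilbertian Metrics and Positive Definite Kernels on $\mathbb R_+$

The power mean of order $r$ is
$$M_r(x,y)=\Big(\frac{x^r+y^r}{2}\Big)^{1/r},$$
with $M_0=\sqrt{xy}$, $M_\infty=\max$ and $M_{-\infty}=\min$, extended continuously to $\mathbb R_+^2$. Put $m_r=M_r(1,0)$. Thus $m_r=2^{-1/r}$ for $r>0$ and $m_r=0$ for $r\le0$.

Throughout the paper $-\infty\le\beta\le\alpha\le\infty$, with $\alpha>0$ and $\beta<\infty$.[^1] For $\beta<\alpha$ define
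$$d^2_{\alpha|\beta}(x,y)=\frac{M_\alpha(x,y)-M_\beta(x,y)}{m_\alpha-m_\beta}.\tag{1}$$
This is the function of [8] up to a constant factor, which we have fixed by requiring $d^2_{\alpha|\beta}(x,0)=x$. For $\beta=\alpha$ one takes the limit
$$d^2_{\alpha|\alpha}(x,y)=\frac{\partial_\alpha M_\alpha(x,y)}{\partial_\alpha m_\alpha}=(x^\alpha+y^\alpha)^{1/\alpha}\Big[1-H\Big(\frac{x^\alpha}{x^\alpha+y^\alpha}\Big)\Big],\tag{2}$$
where $H$ is the binary entropy in bits. In all cases $d=d_{\alpha|\beta}$ is continuous and symmetric, vanishes exactly on the diagonal, and satisfies $d^2(cx,cy)=c\,d^2(x,y)$ for $c\ge0$.

[^1]: Nothing is lost by these restrictions. If $\beta\le\alpha\le0$, both means vanish at $(1,0)$, so no metric results. At $\alpha=\beta=\infty$ one has the discontinuous pointwise limit $\max\{x,y\}1_{x\ne y}$ of (2), whose square root is Hilbertian by Theorem 3.1 and Lemma 2.1.

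The known result is the following.

**Theorem 3.1 (Fuglede [6], Hein and Bousquet [8, Theorem 3.2])** *If $\alpha\in[1,\infty]$ and $\beta\in[\frac12,\alpha]\cup[-\infty,-1]$, then $d_{\alpha|\beta}$ is a Hilbertian metric on $\mathbb R_+$.*

To describe the exact range, define for $r<0$ and for $r>\frac12$, $r\neq1$,
$$G(r)=\left|\frac{\Gamma\big(1-\frac1{2r}\big)}{\Gamma\big(\frac12-\frac1{2r}\big)}\right|,\qquad G(\pm\infty)=\frac1{\sqrt\pi}.$$

**Theorem 3.2** *The function $d_{\alpha|\beta}$ is a Hilbertian metric on $\mathbb R_+$ if and only if one of the following holds:*

*(a) $\alpha\ge1$ and $\beta\notin(0,\frac12)$;*

*(b) $\alpha=\frac12$ and $\beta=0$;*

*(c) $\frac12<\alpha<1$, $\ \beta\le-\alpha$ and $G(\alpha)\le G(\beta)$.*

The spectral approach to this family is due to Fuglede [6], see also [7], and we claim no novelty for the part of Theorem 3.2 with $\beta>0$. The strip $-1<\beta\le0$ in (a) also follows by combining the argument of [8] with the known positive definiteness of power means of negative order, see [2]. Case (b) is the Hellinger metric. The main new points are the region (c) and the fact that the list is complete.

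We prepare the proof with three lemmas. Write
$$f_r(t)=M_r(e^t,e^{-t}),\qquad h_r(t)=f_r(t)-2m_r\cosh t .$$
Then $f_r(t)=\cosh(rt)^{1/r}$ for finite $r\ne0$, and
$$h_0=1,\qquad h_{1/2}=\tfrac12,\qquad h_1=0,\qquad h_{\pm\infty}(t)=\mp e^{-|t|}.$$

**Lemma 3.1** *For $\beta<\alpha$, $d_{\alpha|\beta}$ is Hilbertian if and only if $h_\beta-h_\alpha$ is pd. Likewise $d_{\alpha|\alpha}$ is Hilbertian if and only if $-\partial_\alpha h_\alpha$ is pd.*

**Proof:** By Lemma 2.1 with $x_0=0$, $d$ is Hilbertian if and only if
$$k(x,y)=\tfrac12\big(x+y-d^2(x,y)\big)\tag{3}$$
is pd. This kernel vanishes if $xy=0$. For $x,y>0$ and $t=\frac12\log(x/y)$ we have $M_r(x,y)=m_r(x+y)+\sqrt{xy}\,h_r(t)$. Hence
$$k(x,y)=\sqrt{xy}\;\frac{h_\beta(t)-h_\alpha(t)}{2(m_\alpha-m_\beta)},$$
where for $\beta=\alpha$ the quotient becomes $-\partial_\alpha h_\alpha(t)/(2\partial_\alpha m_\alpha)$. The denominators are positive, and the factor $\sqrt{xy}$ does not affect positive definiteness. □

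**Lemma 3.2** *Let $r<0$, or $r>\frac12$ with $r\ne1$. Then $h_r$ is integrable and*
$$\hat h_r(\lambda)=\operatorname{sgn}(1-r)\,\frac{2\sqrt\pi\,G(r)}{1+\lambda^2}\prod_{n=1}^\infty\Big(1+\frac{\lambda^2}{(2nr-1)^2}\Big)^{-1},\tag{4}$$
*where the product equals $1$ for $r=\pm\infty$. For finite $r$,*
$$\lim_{\lambda\to\infty}\lambda^{-1}\log|\hat h_r(\lambda)|=-\frac{\pi}{2|r|}.\tag{5}$$

**Proof:** For $r=\pm\infty$ this is the Fourier transform of $\mp e^{-|t|}$. Let $r$ be finite. If $r<0$, then $h_r=f_r=O(e^{-|t|})$. If $r>\frac12$, exponential decay follows from
$$h_r(t)=m_r\Big[e^{|t|}\big((1+e^{-2r|t|})^{1/r}-1\big)-e^{-|t|}\Big].\tag{6}$$
Differentiating $f_r$ twice gives
$$h_r-h_r''=f_r-f_r''=\psi_r,\qquad \psi_r(t):=(1-r)\cosh(rt)^{1/r-2}.\tag{7}$$
Put $s=1-\frac1{2r}>0$. Taking Fourier transforms in (7) and using Euler's beta integral, we get
$$(1+\lambda^2)\hat h_r(\lambda)=(1-r)\int_{\mathbb R}\frac{e^{-i\lambda t}\,dt}{\cosh(rt)^{2s}}=\frac{1-r}{|r|}\,\frac{2^{2s-1}}{\Gamma(2s)}\Big|\Gamma\Big(s+\frac{i\lambda}{2r}\Big)\Big|^2 .$$
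Stirling's formula now gives (5). For (4) insert the classical identities
$$|\Gamma(s+iy)|^2=\Gamma(s)^2\prod_{n=1}^\infty\Big(1+\frac{y^2}{(s+n-1)^2}\Big)^{-1},\qquad \frac{2^{2s-1}\Gamma(s)^2}{\Gamma(2s)}=\frac{\sqrt\pi\,\Gamma(s)}{\Gamma(s+\frac12)},$$
and note that $2r(s+n-1)=2nr-1$ and $\Gamma(s+\frac12)=\frac{r-1}{2r}\Gamma(s-\frac12)$. □

The third lemma collects two obstructions to the triangle inequality. Put
$$E(\alpha,\beta)=2(\alpha^2+\alpha\beta+\beta^2)-3(\alpha+\beta)+1,\tag{8}$$
with $E=+\infty$ if a parameter is infinite. For $t>0$ let $g(t)=d^2(e^t,e^{-t})/(2\cosh t-2)$. Then $g(t)\to d^2(1,0)=1$ as $t\to\infty$, and we set $g(\infty)=1$. By homogeneity,
$$d(x,y)=(\sqrt y-\sqrt x)\sqrt{g(t_{xy})},\qquad t_{xy}=\tfrac12\log(y/x),\quad 0\le x<y.\tag{9}$$

**Lemma 3.3** *If $d_{\alpha|\beta}$ is a metric, then $\alpha,\beta\notin(0,\frac12)$ and $E(\alpha,\beta)\ge0$.*

**Proof:** As $x\downarrow0$, we have $M_r(x,1)-m_r\sim m_rx^r/r$ for $0<r<\frac12$, and $M_r(x,1)-m_r=O(\sqrt x)$ for all other $r$. Suppose a parameter lies in $(0,\frac12)$, and let $r$ be the smallest one that does. Then $|d^2(x,1)-1|$ has exact order $x^r$ if $\beta<\alpha$. By (2) it has exact order $x^r\log(1/x)$ if $\beta=\alpha$. In both cases
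$$|d^2(x,1)-1|/\sqrt x\to\infty.\tag{10}$$
This contradicts $|d(x,1)-d(0,1)|\le d(0,x)=\sqrt x$.

Now let both parameters be finite. The function $f_r(t)$ is real analytic in $(r,t)$, and
$$f_r(t)=1+\frac r2t^2+\Big(\frac{r^2}8-\frac{r^3}{12}\Big)t^4+O(t^6).$$
Take the divided difference in $r$, or the derivative if $\beta=\alpha$, and divide by $2\cosh t-2=t^2(1+t^2/12+O(t^4))$. This gives, with a constant $\kappa>0$,
$$g(t)=\kappa\Big(1-\frac{E(\alpha,\beta)}{12}t^2+O(t^4)\Big).\tag{11}$$
By (9), the inequality $d(e^{-2t},e^{2t})\le d(e^{-2t},1)+d(1,e^{2t})$ says that $g(2t)\le g(t)$. Hence $E(\alpha,\beta)\ge0$. □

**Proof of Theorem 3.2:** By Lemma 3.3 we may assume $\alpha\ge\frac12$ and $\beta\notin(0,\frac12)$. We apply Lemmas 3.1 and 2.2 throughout. The transforms (4) are integrable, so the corresponding $h_r$ have spectral measure $\hat h_r(\lambda)d\lambda/2\pi$.

*The case $\alpha\ge1$.* For $\beta\ge\frac12$ use Theorem 3.1. For $\beta\le0$, both $h_\beta$ and $-h_\alpha$ are pd by (4), together with $h_0=1$ and $h_1=0$. So their sum is pd.

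*The case $\alpha=\frac12$.* The value $\beta=\frac12$ is excluded because $E(\frac12,\frac12)=-\frac12$. For $\beta=0$ the function $h_\beta-h_\alpha=\frac12$ is pd. For $\beta<0$ the spectral measure of $h_\beta-\frac12$ has a negative atom at the origin.

*The case $\frac12<\alpha<1$.* Here $\hat h_\alpha>0$ everywhere. There are four possibilities for $\beta$.

(i) If $\beta\in\{0,\frac12\}$, then $h_\beta$ is constant. The spectral measure of $h_\beta-h_\alpha$ is negative away from the origin, so $d$ is not Hilbertian.

(ii) If $\frac12<\beta<\alpha$ or $-\alpha<\beta<0$, then $|\beta|<\alpha$. By (5), $\hat h_\beta(\lambda)<\hat h_\alpha(\lambda)$ for large $\lambda$, so $d$ is not Hilbertian.

(iii) Let $\beta=\alpha$. By (6), $\partial_rh_r$ decays exponentially, locally uniformly in $r>\frac12$. Its Fourier transform is therefore $\partial_r\hat h_r$. From (4),
$$\partial_\alpha\log\hat h_\alpha(\lambda)=\frac{G'(\alpha)}{G(\alpha)}+\sum_{n=1}^\infty\frac{4n}{2n\alpha-1}\cdot\frac{\lambda^2}{(2n\alpha-1)^2+\lambda^2}.$$
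By monotone convergence this tends to $+\infty$ as $\lambda\to\infty$. Thus $-\partial_\alpha\hat h_\alpha$ takes negative values, and $d$ is not Hilbertian.

(iv) Let $\beta\le-\alpha$. Then
$$\frac{\hat h_\beta(\lambda)}{\hat h_\alpha(\lambda)}=\frac{G(\beta)}{G(\alpha)}\prod_{n=1}^\infty\frac{1+\lambda^2/(2n\alpha-1)^2}{1+\lambda^2/(2n|\beta|+1)^2}.$$
Every factor of the product is at least $1$, with equality at $\lambda=0$. Hence $\hat h_\beta\ge\hat h_\alpha$ on $\mathbb R$ if and only if $G(\beta)\ge G(\alpha)$. □

By (3), the pd kernels belonging to region (c) are
$$k_{\alpha|\beta}(x,y)=\tfrac12\Big[x+y-(x^\alpha+y^\alpha)^{1/\alpha}+2^{1/\alpha}M_\beta(x,y)\Big].$$
The argument of [8] treats the two means separately and cannot reach these kernels, because $-M_\alpha$ is not cpd for $\frac12<\alpha<1$. The second mean has to compensate at every frequency. The condition $\beta\le-\alpha$ comes from high frequencies, and $G(\alpha)\le G(\beta)$ comes from frequency zero.

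To see the shape of the region, put again $s=1-\frac1{2r}$. Then $G(r)=(\frac12-s)\Gamma(s)/\Gamma(s+\frac12)$ on $(\frac12,1)$, and $G(r)=\Gamma(s)/\Gamma(s-\frac12)$ on $[-\infty,0)$. Since $\Gamma$ is strictly log-convex, $G$ is strictly decreasing on the first interval and strictly increasing on the second. This gives the following examples.

- For $\frac34\le\alpha<1$, $d_{\alpha|\beta}$ is Hilbertian exactly when $\beta\le-\alpha$. Indeed $G(\frac34)=\Gamma(\frac13)/(6\Gamma(\frac56))<\frac12<G(-\infty)$.
- For $\alpha=\frac23$, it is Hilbertian exactly when $-2\le\beta\le-\frac23$. Indeed $G(\frac23)=\Gamma(\frac54)/\Gamma(\frac34)=G(-2)$.
- For $\alpha>\frac12$ sufficiently close to $\frac12$, no $\beta$ is admissible, since $G(\alpha)\to\infty$.

## 4 Power Mean Metrics on $\mathbb R_+$

We now ask only for the triangle inequality. When one parameter equals $1$, this question was settled by Österreicher [10], Österreicher and Vajda [11], Vajda [13] and De Ponti [4, Theorem 2]: one obtains a metric exactly when the other parameter is not in $(0,\frac12)$. By Theorem 3.2 all these metrics are Hilbertian. Convexity and data processing for the two-parameter differences were recently studied in [5].

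In the full family the two properties separate, and the obstructions of Lemma 3.3 turn out to be the only ones.

**Theorem 4.1** *The function $d_{\alpha|\beta}$ is a metric on $\mathbb R_+$ if and only if $\alpha,\beta\notin(0,\frac12)$ and*
$$2(\alpha^2+\alpha\beta+\beta^2)-3(\alpha+\beta)+1\ge0,$$
*the inequality being regarded as true if a parameter is infinite.*

The curve $E=0$ is the ellipse through the six points whose coordinates are two distinct elements of $\{0,\frac12,1\}$. Lemma 3.3 obtained it from infinitesimal triangles. The next two lemmas will show that it controls all triangles. In both we assume
$$\tfrac12\le\alpha<1,\qquad\beta\in(-\infty,0)\cup(\tfrac12,\alpha),\qquad E(\alpha,\beta)\ge0.\tag{12}$$
Put $\Phi=f_\alpha-f_\beta$ and $\psi=\psi_\beta-\psi_\alpha$. By (7) we have $\Phi''-\Phi=\psi$. Since $\Phi(0)=\Phi'(0)=0$,
$$\Phi(t)=\int_0^t\sinh(t-s)\,\psi(s)\,ds.\tag{13}$$

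**Lemma 4.1** *Assume (12). For each $c>0$ there is $\tau\in[0,\infty]$ such that $\psi\ge c$ on $(0,\tau)$ and $\psi<c$ on $(\tau,\infty)$. If $\beta>\frac12$, then moreover $\psi\ge0$.*

**Proof:** For $t>0$ we have $\psi_r'(t)=\omega(r)v_r(t)$, where
$$\omega(r)=r(r-1)(2r-1),\qquad v_r(t)=\cosh(rt)^{1/r-2}\,\frac{\tanh(rt)}r>0 .$$
Under (12), $\omega(\alpha)\le0$ and $\omega(\beta)<0$. Also $\omega(\alpha)-\omega(\beta)=(\alpha-\beta)E(\alpha,\beta)\ge0$. Therefore
$$\psi'=|\omega(\alpha)|\,v_\alpha-|\omega(\beta)|\,v_\beta,\qquad|\omega(\alpha)|\le|\omega(\beta)|.\tag{14}$$

If $\alpha=\frac12$, then $\omega(\alpha)=0$. So $\psi$ is decreasing, and the claim follows. From now on let $\alpha>\frac12$, so that $\psi(t)\to0$ as $t\to\infty$.

Suppose $\beta>\frac12$. Both factors of $v_r(t)$ decrease in $r\ge\frac12$, so $v_\alpha\le v_\beta$. By (14), $\psi$ is non-increasing with limit $0$, which proves both claims.

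It remains to treat $\beta=-b<0$. Let $L=\log(v_\beta/v_\alpha)$. Then $L(0+)=0$ and
$$L'(t)=(2\alpha-1)\tanh\alpha t-(1+2b)\tanh bt+\frac{2b}{\sinh2bt}-\frac{2\alpha}{\sinh2\alpha t}.$$
Direct differentiation gives $-\partial_r\big(2r/\sinh 2rt\big)=2N(2rt)\tanh rt$, where
$$N(z)=\frac{z\coth z-1}{\cosh z-1}=\frac{z^2}{\cosh z-1}\sum_{n=1}^\infty\frac2{z^2+\pi^2n^2}.$$
The second expression shows that $N$ is positive and decreasing on $(0,\infty)$. We obtain
$$\frac{L'(t)}{\tanh bt}=(2\alpha-1)\frac{\tanh\alpha t}{\tanh bt}+2\int_b^\alpha N(2rt)\frac{\tanh rt}{\tanh bt}\,dr-(1+2b).\tag{15}$$
If $b\ge\alpha$, the first term is less than $1$ and the second is non-positive, so $L'<0$. If $b<\alpha$, the right side of (15) is decreasing in $t$. This is because, for $r\ge b$, the quotient $\tanh rt/\tanh bt$ has logarithmic derivative $2r/\sinh2rt-2b/\sinh2bt\le0$.

In either case $L$ starts from $0$, first increases and then decreases, where one of the two phases may be absent. By (14), $\psi'(t)\le0$ holds exactly when $L(t)\ge\log|\omega(\alpha)/\omega(\beta)|$, and this threshold is at most $0$. Hence there is $T\in[0,\infty]$ with $\psi'\le0$ on $(0,T)$ and $\psi'>0$ on $(T,\infty)$. Since $\psi$ tends to $0$, it is negative on $[T,\infty)$. So for $c>0$ the set $\{t>0:\psi(t)\ge c\}$ is an initial interval, possibly empty. □

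**Lemma 4.2** *Assume (12). Then $g$ is non-increasing on $(0,\infty]$. In particular $g\ge1$.*

**Proof:** The function $g$ is a positive multiple of $\Phi(t)/(\cosh t-1)$. Fix $t_0\in(0,\infty)$ and put
$$c=\frac{\Phi(t_0)}{\cosh t_0-1}>0,\qquad u(t)=\Phi(t)-c(\cosh t-1).$$
We must show that $u\ge0$ on $[0,t_0]$. We have $u''-u=\psi-c$ and
$$u(t)=\int_0^t\sinh(t-s)(\psi(s)-c)\,ds.$$
With $\tau$ from Lemma 4.1, this gives $u(t)\ge0$ for $0\le t\le\tau$.

If $\tau<t_0$, then $u(\tau)\ge0=u(t_0)$. A negative minimum of $u$ on $[\tau,t_0]$ would thus be attained at an interior point, where $u''\ge0$. But at that point $u''=u+\psi-c<0$, a contradiction. □

**Proof of Theorem 4.1:** Necessity is Lemma 3.3. For sufficiency we first reduce to (12).

Theorem 3.2 covers $\alpha\ge1$ and $(\alpha,\beta)=(\frac12,0)$. So let $\frac12\le\alpha<1$. Since
$$E(\alpha,0)=(2\alpha-1)(\alpha-1),\qquad E(\alpha,\tfrac12)=2\alpha(\alpha-1),$$
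no further pair with $\beta\in\{0,\frac12\}$ satisfies the hypothesis. The triangle inequality is preserved under pointwise limits. Hence the case $\beta=-\infty$ follows from finite $\beta\to-\infty$. Similarly the case $\beta=\alpha$ follows from the pairs $(\alpha+\varepsilon,\alpha)$, because
$$E(\alpha+\varepsilon,\alpha)=E(\alpha,\alpha)+(6\alpha-3)\varepsilon+2\varepsilon^2\ge0.$$

Now assume (12) and let $0\le x<y<z$. We bound each side of the triangle by the sum of the other two.

*The side $d(x,z)$.* Here we use the argument of Kafka, Österreicher and Vincze [9], see also [4, Lemma 3]. By (9) and Lemma 4.2,
$$d(x,z)=\big[(\sqrt y-\sqrt x)+(\sqrt z-\sqrt y)\big]\sqrt{g(t_{xz})}\le d(x,y)+d(y,z).$$

*The side $d(x,y)$.* For $0<x<y$,
$$\partial_yM_r(x,y)=\frac{M_r(x,y)}{y}\cdot\frac1{1+(x/y)^r},$$
and both factors are positive and increasing in $r$. Hence $\partial_yd^2(x,y)\ge0$, which gives $d(x,y)\le d(x,z)$. For $x=0$ this inequality reads $\sqrt y\le\sqrt z$.

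*The side $d(y,z)$.* Suppose first that $\beta>\frac12$. By homogeneity $d^2(ze^{-2t},z)$ is a positive multiple of $e^{-t}\Phi(t)$. This is non-decreasing in $t$ by (13), because $\psi\ge0$ and $e^{-t}\sinh(t-s)$ increases in $t$. Thus $d(y,z)\le d(x,z)$.

If $\beta<0$, then $m_\beta=0$, and (1) can be written as
$$d(x,z)=\|(\sqrt x,\sqrt z)\|_{2\alpha}\,R(t_{xz}),\qquad R=\sqrt{1-f_\beta/f_\alpha},\quad R(\infty)=1.$$
On $[0,\infty)$ the function $f_\beta$ decreases and $f_\alpha$ increases. So $R$ is increasing with values in $[0,1]$. Since $2\alpha\ge1$, Minkowski's inequality gives
$$d(y,z)\le\Big(\|(\sqrt x,\sqrt z)\|_{2\alpha}+\sqrt y-\sqrt x\Big)R(t_{yz})\le d(x,z)+\sqrt y-\sqrt x .$$
Finally $\sqrt y-\sqrt x\le d(x,y)$, because $g\ge1$. □

Two special cases show the gap between the theorems. The entropic distance $d_{\alpha|\alpha}$ of (2), which gives the Jensen-Shannon divergence at $\alpha=1$, is a metric exactly for
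$$\alpha\ge\frac{3+\sqrt3}6\approx0.789,$$
but it is Hilbertian only for $\alpha\ge1$. The distance $d_{\frac12|\beta}$ is a metric for every $\beta<0$ and is Hilbertian for none of them.

## 5 Covariant Metrics and Kernels on $\mathcal M^1_+(\mathcal X)$

Let $\mathcal X$ be a measurable space with measurable singletons, and let $\mathcal M^1_+(\mathcal X)$ be the set of its probability measures. For $P,Q$ with densities $p,q$ relative to a measure $\mu$, put, as in [8],
$$D^2_{\alpha|\beta}(P,Q)=\int_{\mathcal X}d^2_{\alpha|\beta}(p,q)\,d\mu .$$
By continuity and homogeneity $d^2(x,y)\le C(x+y)$, so the integral is finite. Homogeneity also makes it independent of $\mu$.

### 5.1 The Exact Parameter Ranges

One might expect the constraint of total mass one to admit further parameters. The next result rules this out.

**Theorem 5.1** *Let $\mathcal X$ have at least two points.*

1. *$D_{\alpha|\beta}$ is a metric on $\mathcal M_+^1(\mathcal X)$ exactly for the parameters of Theorem 4.1.*
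2. *If $\mathcal X$ has at least three points, or if $\beta>-\infty$, then $D_{\alpha|\beta}$ is Hilbertian exactly for the parameters of Theorem 3.2.*

**Proof:** Finitely many measures are dominated by their sum. So if $d$ is a metric, then $D$ is one by Minkowski's inequality. If $-d^2$ is cpd, then $-D^2$ is cpd by integration; this is [8, Proposition 4.1].

For the converses take distinct $a,b\in\mathcal X$ and put $P_x=x\delta_a+(1-x)\delta_b$ for $x\in[0,1]$. If both parameters are finite, (9) and (11) give $d^2(1-\varepsilon x,1-\varepsilon y)=O(\varepsilon^2)$. Therefore
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}D^2(P_{\varepsilon x},P_{\varepsilon y})=d^2(x,y)\qquad(x,y\in\mathbb R_+),$$
and $d$ inherits either property from $D$.

Suppose one parameter is infinite and $d$ is not a metric. By Theorem 4.1 the other parameter lies in $(0,\frac12)$. We have
$$D^2(P_x,P_1)=d^2(x,1)+1-x,\qquad D^2(P_0,P_1)=2,\qquad D^2(P_0,P_x)=O(x).$$
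By (10) the triangle inequality fails for small $x$. This proves part 1. It also proves part 2 for $\alpha=\infty$, where the ranges of Theorems 3.2 and 4.1 agree.

Finally suppose there is a third point $a'$ and $D$ is Hilbertian. Put $P'_x=x\delta_{a'}+(1-x)\delta_b$. Given $x_i\in[0,1]$ and real $c_i$, assign the coefficient $c_i$ to $P_{x_i}$ and $-c_i$ to $P'_{x_i}$. These coefficients sum to zero. In the quadratic form of $D^2$ the contributions of the atom $b$ cancel, leaving
$$2\sum_{i,j}c_ic_j\big(d^2(x_i,x_j)-x_i-x_j\big)\le0 .$$
Thus the kernel (3) is pd on $[0,1]$, and by homogeneity on $\mathbb R_+$. So $d$ is Hilbertian. □

For a two-point space with $\beta=-\infty$, the condition of Theorem 3.2 remains sufficient, but we do not claim that it is necessary.

### 5.2 Transforms of the Distance

In the Hilbertian range the Gaussian $e^{-D^2/\sigma}$ is pd for every $\sigma>0$, and this kernel was used in the experiments of [8]. Outside that range, Schoenberg's theory only shows that some width $\sigma$ fails. On an infinite space every width fails, and so does every other non-trivial continuous transform. The proof averages over many disjoint copies of a configuration, a device familiar from the study of positive definite functions on infinite-dimensional $L^p$ spaces, compare [3].

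**Theorem 5.2** *Let $\mathcal X$ be infinite and let $(\alpha,\beta)$ lie outside the range of Theorem 3.2. If $\eta:\mathbb R_+\to\mathbb R$ is continuous and $\eta(D^2_{\alpha|\beta}(P,Q))$ is cpd on $\mathcal M_+^1(\mathcal X)$, then this kernel is constant. In particular no power $D_{\alpha|\beta}^\theta$ with $\theta>0$ is Hilbertian.*

**Proof:** Fix three points of $\mathcal X$. For probability measures $P_1,\dots,P_n$ on these points and real $c_i$ with $\sum_ic_i=0$, write
$$\Delta_{ij}=D^2(P_i,P_j),\qquad S=\sum_{i,j}c_ic_j\Delta_{ij}.$$
By Theorem 5.1 some such configuration has $S>0$. Two distinct measures with coefficients $1,-1$ give one with $S<0$.

Take any configuration, and distinct points $z_0,z_1,\dots$ different from the three fixed ones. Let $0\le a\le A<2$ and $0\le\varepsilon\le1-A/2$. For $1\le l\le J$ define
$$P_{l,i}=\varepsilon P_i+\frac a2\,\delta_{z_l}+\Big(1-\varepsilon-\frac a2\Big)\delta_{z_0}.$$
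Then $D^2(P_{l,i},P_{l',j})=\varepsilon\Delta_{ij}+a1_{l\ne l'}$. Apply the cpd inequality with coefficients $c_i/J$ and let $J\to\infty$. The terms with $l=l'$ vanish in the limit, so
$$\sum_{i,j}c_ic_j\,\eta(a+\varepsilon\Delta_{ij})\ge0 .$$
Integration over $a\in[0,A]$ yields
$$\sum_{i,j}c_ic_j\int_{\varepsilon\Delta_{ij}}^{A+\varepsilon\Delta_{ij}}\eta(a)\,da\ge0 .$$
The left side is differentiable in $\varepsilon$ and vanishes at $\varepsilon=0$. Its right derivative there, $(\eta(A)-\eta(0))S$, is therefore non-negative. Both signs of $S$ occur, so $\eta$ is constant on $[0,2)$.

By Lemma 2.1, $\eta(0)-\eta(D^2)$ is the square of a semi-metric $\rho$. We have shown that $\rho(P,Q)=0$ whenever $D^2(P,Q)<2$. For arbitrary $P,Q$ let $Q_s=(1-s)P+sQ$. By dominated convergence $D^2(Q_s,Q_t)$ is continuous on $[0,1]^2$, and it vanishes for $s=t$. So a sufficiently fine partition of $[0,1]$ joins $P$ to $Q$ by steps of $\rho$-length zero. The triangle inequality for $\rho$ gives $\rho(P,Q)=0$.

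The last assertion follows by taking $\eta(a)=-a^\theta$. □

## 6 Conclusion

We replaced the sufficient condition of Hein and Bousquet by a necessary and sufficient one, and found a region of positive definite kernels in which both parameters are smaller than one. We also determined the larger set of parameters that give a metric. Apart from the exclusion of orders in $(0,\frac12)$, it is described by a single quadratic inequality. Both classifications hold for probability measures on every space with at least three points. On infinite spaces, Theorem 3.2 also lists all members of the family from which a non-constant positive definite kernel can be obtained as a continuous function of the distance. Whether the new kernels improve classification in practice is a question for experiments.
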